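\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\td}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\vep}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{An elementary proof of the Ornstein--Uhlenbeck limit for projections of random walk on a hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skipper proved that a one-dimensional projection of the suitably timed lazy random walk on $\{-1,1\}^d$ converges weakly to an Ornstein--Uhlenbeck process as $d\to\infty$, provided that the initial value of the projection converges and the largest coordinate of the unit direction vector tends to zero. We give a short proof using the classical central limit theorem and Doob's maximal inequality. It needs no method of moments, no tightness criterion and no previous functional limit theorem. We also include a direct proof of the companion result for spherical Brownian motion, where the condition on the direction is not needed.
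\end{abstract}

\section{Introduction}

A coordinate of a uniform point on the sphere of radius $\sqrt d$ in $\R^d$ is nearly Gaussian when $d$ is large; see Diaconis and Freedman \cite{df} for the history of this fact. Skipper \cite{skipper} found a dynamical version. Let a point move by Brownian motion on the sphere, or by random walk on the inscribed cube $\{-1,1\}^d$, and project it on a unit vector $\bth$. If the initial value of the projection converges and, for the cube, $|\bth|_\infty\to0$, then the projection converges weakly to an Ornstein--Uhlenbeck (OU) process.

On the cube, equal weights give the Ehrenfest urn, whose OU limit goes back to Kac \cite{kac}; see Schach \cite{schach} for a functional theorem with several urns. For general weights the projection is not Markov. Skipper deals with this by comparing the walk with a process that has independent coordinates, to which Lyapounov's theorem applies. The comparison goes through mixed moments of all orders and an inversion formula over set partitions, and tightness requires a separate chain of estimates.

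Another route is through martingale diffusion approximation. A step of the projection $Y$, taking time $\delta$, has conditional mean $-\delta Y$, conditional second moment $2\delta$ and size at most $2|\bth|_\infty$. This is the setting of Ethier and Kurtz \cite[Theorem 7.4.1]{ek}, and Mont\'egut \cite{montegut} applies that theory to the sum of the coordinates. The hypotheses are quick to check, but the work is then done by a general theorem whose proof rests on compactness criteria in Skorokhod space and on martingale problems.

The proof given here needs neither apparatus. We keep Skipper's idea of passing to independent coordinates, but do so path by path, by running the walk on a Poisson clock. After multiplication by $e^t$, the projection is then \emph{exactly} a weighted sum of i.i.d.\ martingales, bounded on bounded time intervals, whose law does not depend on $d$. The central limit theorem describes this sum on a finite grid of times. One maximal estimate controls both the motion between grid points and the return to the original clock.

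The theorems below are Skipper's, and the ingredients of the proof are classical. Independence of the coordinates in continuous time is a standard device for the Ehrenfest urn and the cube \cite{km,dgm}. Functional limits for sums of i.i.d.\ processes were studied by Hahn \cite{hahn}, and the stationary, equal-weight, continuous-time case of our problem is contained in Khoshnevisan, Levin and M\'endez-Hern\'andez \cite[Theorem 1.4]{klm}. For the principle that martingales need little beyond finite dimensional convergence to converge weakly, see Loynes \cite{loynes}. None of these results is assumed. Our contribution is the short argument obtained by combining the ideas.

\section{Set-up and main results}

For each $d\ge2$, fix a unit vector $\bth\in\R^d$ and let $\X$ be a process on the sphere of radius $\sqrt d$, started at a deterministic point $\x$. Put
\[
Y_t:=\langle\bth,\X_t\rangle,\qquad y:=\langle\bth,\x\rangle .
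\]
Dependence on $d$ is suppressed, and limits are taken as $d\to\infty$ unless we say otherwise.

Let $U$ be the OU process with generator $f''(v)-vf'(v)$, started at $u\in\R$. We use Doob's representation \cite{doob}
\begin{equation}\label{ou}
U_t=e^{-t}\bigl(u+W(e^{2t}-1)\bigr),
\end{equation}
where $W$ is a standard Brownian motion.

Weak convergence of processes is in the Skorokhod space $D[0,\infty)$. All we need about this space is that its topology is given by a metric $\rho\le1$ satisfying
\begin{equation}\label{metric}
\rho(f,g)\le \sup_{t\le T}|f_t-g_t|+e^{-T}\qquad\text{for every }T>0.
\end{equation}
(Take the identity time change in the metric of \cite[Section 3.5]{ek}.) We also use two textbook facts.

\begin{itemize}
\item \emph{Central limit theorem} (a special case of Lindeberg's). Let $\xi_1,\xi_2,\dots$ be i.i.d., bounded and centred, with variance $\sigma^2\ge0$. If real weights $a_1,\dots,a_d$, depending on $d$, satisfy $\sum_j a_j^2=1$ and $\max_j|a_j|\to0$, then $\sum_j a_j\xi_j\td N(0,\sigma^2)$.
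\item \emph{Doob's inequality.} If $m$ is a discrete-time or right-continuous martingale and $q\ge1$, then $\Prb(\sup_{t\le T}|m_t|>\vep)\le\vep^{-q}\,\E|m_T|^q$.
\end{itemize}

\subsection{Continuous case: Brownian motion on the sphere}

Spherical Brownian motion is the diffusion on the sphere with generator
\[
\sum_{i,j=1}^d\Bigl(\mathbf 1_{\{i=j\}}-\frac{x_ix_j}{d}\Bigr)\frac{\partial^2}{\partial x_i\partial x_j}
-\alpha\sum_{i=1}^d x_i\frac{\partial}{\partial x_i},\qquad \alpha:=1-\frac1d .
\]
This is the easier case, and it is not used for the cube. It is deduced in \cite{skipper} from the Stroock--Varadhan theory, and a coupling proof appears in \cite[Appendix B]{bckl}. For completeness we derive it from \eqref{ou}.

\begin{thm}\label{thm:sphere}
If $\X$ is spherical Brownian motion and $y\to u$, then $Y\td U$.
\end{thm}

\begin{proof}
On functions of $v=\langle\bth,\x\rangle$ the generator acts as $(1-v^2/d)f''-\alpha vf'$. By It\^o's formula, $e^{\alpha t}Y_t$ is therefore a continuous martingale with quadratic variation
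\[
A_t=2\int_0^te^{2\alpha s}\bigl(1-Y_s^2/d\bigr)\,ds\le e^{2t}-1 .
\]
In particular $\E(e^{\alpha s}Y_s)^2\le y^2+e^{2s}$, so for each $T$,
\[
\E\sup_{t\le T}|e^{2t}-1-A_t|\le 2\int_0^T\Bigl(e^{2s}-e^{2\alpha s}+\frac{y^2+e^{2s}}d\Bigr)ds\to0 .
\]
By the Dambis--Dubins--Schwarz theorem \cite[Theorem V.1.7]{ry}, a continuous martingale started at zero is, on a possibly enlarged probability space, a Brownian motion evaluated at its quadratic variation. Thus $Y_t=e^{-\alpha t}(y+W(A_t))$. Define $U$ by \eqref{ou} with this same $W$. The paths of $W$ are bounded and uniformly continuous on $[0,e^{2T}]$, and the law of $W$ does not depend on $d$. Hence $\sup_{t\le T}|Y_t-U_t|\to0$ in probability, and \eqref{metric} finishes the proof.
\end{proof}

\subsection{Discrete case: lazy walk on the cube}

Let $p\in(0,1]$, which may depend on $d$ in any way, and put $\delta:=2p/d$. The lazy nearest neighbour walk on $\{-1,1\}^d$ is updated at the times $\delta,2\delta,\dots$ and is constant in between. The updates are independent. Each does nothing with probability $1-p$, and changes the sign of coordinate $j$ with probability $p/d$, for $j=1,\dots,d$.

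\begin{thm}\label{thm:cube}
If $\X$ is the lazy nearest neighbour walk, $y\to u$ and $|\bth|_\infty\to0$, then $Y\td U$.
\end{thm}

\begin{proof}
Section \ref{sec:cube} constructs $Y$ together with a continuous-time version $V$. Fix $T>0$. For a path $f$ and $h>0$, let $f^h$ be the step function
\[
f^h_t:=f_{h\lfloor (t\wedge T)/h\rfloor}.
\]
If $F$ is bounded and $1$-Lipschitz for $\rho$, then
\[
|\E F(Y)-\E F(U)|\le \E\rho(Y,V^h)+|\E F(V^h)-\E F(U^h)|+\E\rho(U^h,U).
\]
Let $d\to\infty$ and then $h\to0$. The middle term tends to zero by Lemma \ref{lem:fdd}, because $F(f^h)$ is a bounded continuous function of finitely many values of $f$. By \eqref{metric}, each of the other two terms has upper limit at most $e^{-T}$: the first by Lemma \ref{lem:step}, and the last because $U$ is continuous. As $T$ is arbitrary, $\E F(Y)\to\E F(U)$. Bounded Lipschitz functions determine weak convergence, so $Y\td U$.
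\end{proof}

\begin{rem}
Both hypotheses are necessary. Suppose that $Y\td U$. Then $y=Y_0\to u$, and the largest jump of $Y$ on $[0,1]$ tends to zero in probability, since $U$ is continuous. But a given coordinate of maximal weight is flipped by time $1$ with probability $1-(1-\delta/2)^{\lfloor1/\delta\rfloor}\to1-e^{-1/2}$, and this causes a jump of size $2|\bth|_\infty$. Hence $|\bth|_\infty\to0$.
\end{rem}

\section{Results for the walk on the cube}\label{sec:cube}

Throughout this section the hypotheses of Theorem \ref{thm:cube} are in force. Put $a_j:=\theta_jx_j$, so that
\[
\sum_{j=1}^d a_j=y,\qquad \sum_{j=1}^d a_j^2=1,\qquad \max_j|a_j|=|\bth|_\infty .
\]

Take independent Poisson processes $N_1,\dots,N_d$ of rate $1/2$, and a further independent one, $N_0$, of rate $(1-p)/\delta$. Their superposition has rate $1/\delta$. Write $S_1<S_2<\cdots$ for its points and set $S_0:=0$. Each point, independently of the others, belongs to $N_0$ with probability $1-p$ and to $N_j$ with probability $\delta/2=p/d$, for $j=1,\dots,d$. So the vectors $\bigl(x_j(-1)^{N_j(S_n)}\bigr)_{j=1}^d$, $n\ge0$, are the successive positions of the lazy walk, and we may take
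\begin{equation}\label{clock}
Y_t=V_{\tau_t},\qquad\text{where}\quad V_t:=\sum_{j=1}^d a_j(-1)^{N_j(t)},\quad \tau_t:=S_{\lfloor t/\delta\rfloor}.
\end{equation}

Since $N_j$ has independent increments and $\E(-1)^{N_j(t)}=e^{-t}$, the processes $Z_j(t):=e^t(-1)^{N_j(t)}$, $1\le j\le d$, are i.i.d.\ martingales started at $1$. Their law does not depend on $d$. As $Z_j(t)^2=e^{2t}$, the martingale property gives
\begin{equation}\label{cov}
\operatorname{Cov}\bigl(Z_j(s),Z_j(t)\bigr)=e^{2(s\wedge t)}-1 .
\end{equation}
Both lemmas are read off from the martingale
\[
M_t:=e^tV_t=\sum_{j=1}^d a_jZ_j(t).
\]

\subsection{Finite dimensional distributions}

\begin{lem}\label{lem:fdd}
For all $t_1,\dots,t_K\ge0$, $(V_{t_1},\dots,V_{t_K})\td(U_{t_1},\dots,U_{t_K})$.
\end{lem}

\begin{proof}
For real $\phi_1,\dots,\phi_K$,
\[
\sum_k\phi_k(M_{t_k}-y)=\sum_ja_j\xi_j,\qquad \xi_j:=\sum_k\phi_k\bigl(Z_j(t_k)-1\bigr).
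\]
The $\xi_j$ are i.i.d., bounded and centred. By \eqref{cov} they have the same variance as the Gaussian variable $\sum_k\phi_kW(e^{2t_k}-1)$. The central limit theorem and the Cram\'er--Wold device give $(M_{t_k}-y)_k\td\bigl(W(e^{2t_k}-1)\bigr)_k$. Now use $y\to u$ and \eqref{ou}.
\end{proof}

\subsection{Approximation by step functions}

\begin{lem}\label{lem:step}
For all $T,\vep>0$,
\[
\lim_{h\to0}\,\limsup_{d\to\infty}\,\Prb\Bigl(\sup_{t\le T}\bigl|Y_t-V_{h\lfloor t/h\rfloor}\bigr|>4\vep\Bigr)=0 .
\]
\end{lem}

\begin{proof}
Let $0<h\le1$, and let $C$ denote constants depending only on $T$, $\vep$ and $\sup_d|y|$. For $0\le s\le T$ put $D_s:=\sup_{s\le t\le s+3h}|V_t-V_s|$. The identity $V_t-V_s=e^{-t}(M_t-M_s)-(1-e^{s-t})V_s$ gives
\[
D_s\le\sup_{s\le t\le s+3h}|M_t-M_s|+3h|V_s| .
\]
By \eqref{cov}, $\E V_s^2\le1+y^2$. The variables $\zeta_j:=Z_j(s+3h)-Z_j(s)$ are i.i.d.\ and centred, with $|\zeta_j|\le C$ and $\E\zeta_j^2=e^{2s+6h}-e^{2s}\le Ch$. Expanding the fourth power,
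\[
\E(M_{s+3h}-M_s)^4\le3(\E\zeta_1^2)^2+\E\zeta_1^4\sum_ja_j^4\le C\bigl(h^2+|\bth|_\infty^2\bigr).
\]
Doob's inequality with $q=4$ and Chebyshev's inequality therefore yield
\begin{equation}\label{osc}
\Prb(D_s>2\vep)\le C\bigl(h^2+|\bth|_\infty^2\bigr).
\end{equation}

Next let $G$ be the event that $|\tau_t-t|\le h$ for all $t\le T$. The sequence $S_n-n\delta$ has independent centred increments of variance $\delta^2$, and $\delta\le2/d$. Once $\delta\le h/2$, Doob's inequality with $q=2$ gives
\[
\Prb(G^c)\le\Prb\Bigl(\max_{n\le T/\delta}|S_n-n\delta|>h/2\Bigr)\le 4T\delta/h^2\to0 .
\]

On $G$, for $t\le T$ and $k:=\lfloor t/h\rfloor$, both $kh$ and $\tau_t$ lie in $[s,s+3h]$, where $s:=\max(k-1,0)h$. Hence $|Y_t-V_{kh}|\le2D_s$ by \eqref{clock}. At most $T/h+1$ values of $s$ occur, so by \eqref{osc} the probability in the lemma is at most
\[
\Prb(G^c)+C\,(T/h+1)\bigl(h^2+|\bth|_\infty^2\bigr).
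\]
This tends to $C(Th+h^2)$ as $d\to\infty$, and then to zero as $h\to0$.
\end{proof}

\end{document}
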